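# When Are Trending Factors a Blessing? The Limits of Unbiased Estimation in Interactive Effects Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Su, Westerlund and Yang estimate the slope in an interactive effects model without asymptotic bias when $N/T^{\nu}\to0$ and $T^{2-\nu}/N\to0$, where $T^\nu$ is the order of the weakest factor's sum of squares. This paper shows how far these conditions can be relaxed. The errors are strictly exogenous and stationary, with autocovariances of order $h^{-1-a}$ and standard moment bounds. The factors have $\nu\ge1$, and their rescaled span converges. The possible limits fall into two classes. In the first, which includes random walks, a new estimator has the same unbiased limit whatever the relative rates of $N$ and $T$. In the second, which includes every specification with an unknown intercept, it has that limit if $N/T^{\nu+2a}\to0$. If this ratio diverges, there are two Gaussian models with a unit root regressor such that no estimator has that limit in both. For trends that are asymptotically polynomial, unbiasedness then more than doubles the asymptotic variance.

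## 1 Introduction

Interactive effects allow unobserved individual characteristics to matter differently at different dates. The standard way to control for them is the principal components (PC) estimator of Bai (2009), which has an incidental parameters bias when the errors are correlated or heteroskedastic. Peng, Su, Westerlund and Yang (2021), henceforth PSWY, extend PC to factors and regressors of unknown order of magnitude, and find that trends help. If the weakest factor has a sum of squares of order $T^\nu$, their iterated PC (IPC) estimator is asymptotically unbiased provided that
$$N/T^{\nu}\to0\quad\text{and}\quad T^{2-\nu}/N\to0. \tag{1.1}$$
They call this a blessing, and stress that the user need not know whether the trends are deterministic or stochastic.

I refer to the distribution in their Corollary 3.1 as the oracle limit, and ask for which $N$ and $T$ any estimator can have it. Throughout, $\nu\ge1$, and the errors are strictly exogenous and stationary, with autocovariances of order $h^{-1-a}$ for some $a>0$. The paper makes three contributions.

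The first is a classification of trends. Over time, the covariance matrix of the composite error is a low-rank matrix plus a Toeplitz matrix. The two parts cannot always be told apart, as is seen from
$$(t-s)^2=t^2\cdot1+1\cdot s^2-2ts. \tag{1.2}$$
In the presence of a linear trend, bending an unknown intercept towards $t^2$ has the same first-order effect as changing the error autocovariances. I call the limit of the rescaled factor space its *shape*, and call the shape *confounded* if an identity like (1.2) exists. Only combinations of polynomials, exponentials and sinusoids can cause confounding. Random walks never do.

The second contribution is an estimator that exploits stationarity. If the shape is not confounded, it has the oracle limit with no restriction on the relative rates of $N$ and $T$. If the shape is confounded, it has that limit when $N/T^{\nu+2a}\to0$. It does not require knowledge of $\nu$, $a$ or the shape.

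The third is a matching lower bound. For every confounded shape and every $\nu$, if $N/T^{\nu+2a}\to\infty$, no estimator has the oracle limit in all models with that shape. This holds with a unit root regressor, Gaussian data that are independent across units, and a known number of factors. For an intercept and a linear trend, it holds as soon as the ratio stays away from zero. Magnitude is therefore not decisive. A random walk ($\nu=2$) permits any $N$, whereas the shape of $(t,t^2)$ ($\nu=3$) does not.

Existing bias corrections restrict $N$ relative to $T$. That of Bai (2009) requires $N/T^2\to0$ and is proved for uncorrelated errors, while Moon and Weidner (2017) and Gong and Kim (2026) take $N$ and $T$ to be proportional. Ahn et al. (2013) and Higgins (2021) allow fixed $T$ by using the regressors as instruments, which generally changes the variance. The closest lower bounds known to me are those of Zhu (2019); see also Armstrong et al. (2022). They are driven by factors that may be too weak to detect, whereas here all factors are strong.

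Section 2 gives the model and the estimator, Section 3 the results, and Section 4 an illustration. Section 5 concludes. Proofs are in the appendix.

## 2 Model and estimation procedure

In terms of $N\times T$ matrices, the model is
$$Y=\beta^0\cdot X+\Gamma F'+\varepsilon,\qquad \beta\cdot X=\sum_{j=1}^{d_x}\beta_jX_j,$$
where $\Gamma$ is $N\times r$, $F$ is $T\times r$, and $r\ge1$ is fixed.

Write $\langle A_1,A_2\rangle=\operatorname{tr}A_1'A_2$, and let $\|\cdot\|$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. The projection on the span of $A$ is $P_A$, and $M_A=I-P_A$. Let $m=\min\{N,T\}$. Let $\mathcal T_b$ be the space of symmetric $T\times T$ Toeplitz matrices that vanish beyond lag $b$, and put
$$\chi(A)=\min\{\|M_ASM_A\|:\ S\in\mathcal T_{T-1},\ \|S\|=1\}.$$
This measures how much of a stationary covariance matrix remains visible once $A$ has been projected out.

The procedure uses a nonrandom orthogonal projection $K$ of rank $k$. By default, $K$ projects on the polynomials in $t$ of degree less than $k=\lceil\sqrt m\,\rceil$.

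**Step 1 (Initial estimation).** Let $(\hat\beta_0,\hat\Gamma_0,\hat F_0)$ be the least squares estimator with $r$ factors. Set $Z=K\hat F_0$ and $\hat H=[\langle M_{\hat\Gamma_0}X_jM_{\hat F_0},X_l\rangle]_{j,l}$.

**Step 2 (Choice of covariance model).** If $N\le T^{3/4}$, set $\mathcal T=\{0\}$. Otherwise, set $\mathcal T=\mathcal T_{T-1}$ if $\chi(\hat F_0)\ge1/\ln m$, and $\mathcal T=\mathcal T_b$ with $b=\lfloor T/(16r)\rfloor$ if not.

**Step 3 (Iterative estimation of $\beta^0$).** Let $n=\lceil\ln(NT)\rceil+1$. For $\ell=0,\ldots,n-1$, put $W_\ell=Y-\hat\beta_\ell\cdot X$ and compute
$$\begin{aligned}
\hat\Sigma_\ell&=\arg\min_{S\in\mathcal T}\|M_{\hat F_\ell}(N^{-1}W_\ell'W_\ell-S)M_{\hat F_\ell}\|,\\
\hat F_{\ell+1}&=(N^{-1}W_\ell'W_\ell-\hat\Sigma_\ell)Z,\\
J_\ell&=I-Z(\hat F_{\ell+1}'Z)^{-1}\hat F_{\ell+1}',\\
\hat\beta_{\ell+1}&=\hat\beta_\ell+\hat H^{-1}(\langle X_j,W_\ell J_\ell\rangle)_{j\le d_x}.
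\end{aligned}$$
The estimator is $\hat\beta=\hat\beta_n$. If an inverse fails to exist, set $\hat\beta=\hat\beta_0$.

**Remark 2.1.** The slope update is a version of the last step of IPC. Alternating between a low-rank part and a structured part is the idea of iterated principal factors and of the heteroskedastic PCA of Zhang et al. (2022). Descary and Panaretos (2019) separate a low-rank part from a banded one, and Ahn et al. (2001) use white noise restrictions in short panels. The use of $K$ is borrowed from the deterministic instruments of Phillips (2014).

## 3 Assumptions and asymptotic results

Limits are taken along any sequence with $N,T\to\infty$, and the data generating process (DGP) may change along it. The letter $C$ denotes a constant, and w.p.a.1 means with probability approaching one. Until Remark 3.1, $X$, $\Gamma$ and $F$ are nonrandom.

**Assumption 1 (Moments).**

(a) $\|X_j\|^2\le CNT^{1+\kappa_j}$ for some $\kappa_j\ge0$. Let $D_T=\operatorname{diag}(T^{-\kappa_j/2})$.

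(b) The $r$-th singular value of $\Gamma F'$ is at least $\sqrt{NT^\nu}/C$, where $\nu\ge1$.

**Assumption 2 (Identification).** For every $T\times r$ matrix $A$, the smallest eigenvalue of
$$B(A)=(NT)^{-1}D_T[\langle M_\Gamma X_jM_A,X_l\rangle]_{j,l}D_T$$
is at least $1/C$.

These correspond to the conditions used by PSWY, with $\nu$ in place of their $\nu_G$. The factors may have different orders of magnitude and need not fall into groups.

**Assumption 3 (Errors).**

(a) The columns $\varepsilon_t$ of $\varepsilon$ have mean zero and are covariance stationary, with $\|\mathbb E\varepsilon_t\varepsilon_{t+h}'\|_2\le C(1+|h|)^{-1-a}$ for some $a>0$.

(b) $\|\varepsilon\|_2=O_P(\sqrt N+\sqrt T)$, and $\operatorname{Var}(\operatorname{tr}A_1\varepsilon A_2\varepsilon')\le C\|A_1\|^2\|A_2\|^2$ for all nonrandom $A_1$ and $A_2$.

This allows cross-sectional heteroskedasticity and weak dependence in both dimensions. For Gaussian errors, (b) follows from (a). PSWY also assume stationarity, but they restrict the dependence through mixing coefficients.

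**Assumption 4 (Smoothing).** $\|(I-K)P_F\|\to0$, $\;kT^{1-\nu}/N\to0$ and $k(\ln m)^4/T^\nu\to0$.

Identify $x\in\mathbb R^T$ with the step function $\sqrt T\,x_{\lceil Tu\rceil}$ in $L^2[0,1]$. The factors have *shape* $\mathcal F$, an $r$-dimensional subspace of $L^2[0,1]$, if $\|P_F-P_{\mathcal F}\|_2\to0$. For example, $(1,t)$ has shape $\operatorname{span}\{1,u\}$.

If the factors have a shape, Assumption 4 holds automatically for the default $K$, because polynomials are dense in $L^2$. For arbitrary factors, it holds with $K=I$ when $\nu>1$ and $T^{2-\nu}/N\to0$, both of which follow from (1.1).

A subspace $\mathcal F$ is *confounded* if $M_{\mathcal F}SM_{\mathcal F}=0$ for some nonzero integral operator $S$ with a square integrable kernel of the form $s(|u-v|)$. An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients.

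**Lemma 3.1 (Confounded shapes).**

(a) *A shape is confounded if and only if its subspace of exponential polynomials is. In particular, a confounded shape contains a nonzero exponential polynomial.*

(b) *A shape is confounded if, for some real $c$, it contains $e^{cu}$, or both $\cos cu$ and $\sin cu$. If $r=1$, the only confounded shapes are the spans of $e^{cu}$.*

(c) *If the factors have a shape that is not confounded, then $\liminf\chi(F)>0$.*

Let $B=B(F)$ and $\xi=(NT)^{-1/2}D_T(\langle M_\Gamma X_jM_F,\varepsilon\rangle)_{j\le d_x}$. The latter is the score in Assumption 7 of PSWY.

**Theorem 3.1 (Attainability).** *Let Assumptions 1–4 hold. Suppose that either (i) $\liminf\chi(F)>0$, or (ii) $N/T^{\nu+2a}\to0$. Then*
$$\sqrt{NT}D_T^{-1}(\hat\beta-\beta^0)=B^{-1}\xi+o_P(1). \tag{3.1}$$

Combining this with Lemma 3.1 (c) removes both conditions in (1.1).

**Corollary 3.1 (Unrestricted $N$ and $T$).** *Let Assumptions 1–3 hold, let the factors have a shape that is not confounded, and use the default $K$. If $B\to B_0$ and $\xi\to_DN(0,\Omega)$, then, whatever the relative rates of $N$ and $T$,*
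$$\sqrt{NT}D_T^{-1}(\hat\beta-\beta^0)\to_DN(0,B_0^{-1}\Omega B_0^{-1}).$$

**Remark 3.1.** If $(X,\Gamma,F)$ is random and independent of $\varepsilon$, the proof of (3.1) applies conditionally. It is enough that the constants in Assumptions 1 and 2 are $O_P(1)$, that Assumption 4 holds in probability, and, in case (i), that $1/\chi(F)=O_P(1)$.

Suppose that the rescaled factors converge weakly to a Brownian motion with nonsingular covariance matrix. Almost surely, every nonzero linear combination of its coordinates has positive quadratic variation, so the shape is not confounded. The last two requirements then follow from Lemma 3.1 and the Skorokhod representation.

**Remark 3.2.** The number of factors can be estimated. Suppose that Assumption 2 holds for matrices with $d_{max}\ge r$ columns, as in PSWY, and let $\check\beta$ be least squares with $d_{max}$ factors. The proof of Lemma A.1 gives $\|Y-\check\beta\cdot X-\Gamma F'\|_2=O_P(\sqrt N+\sqrt T)$. By Weyl's inequality, w.p.a.1 exactly $r$ singular values of $Y-\check\beta\cdot X$ exceed $(\sqrt N+\sqrt T)\ln m$.

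I now turn to the lower bound. There is a single regressor, whose rows $x_i$ are independent random walks with standard normal increments, so that $\sqrt{NT}D_T^{-1}=\sqrt N\,T$. Call a pair $(P_0,P_1)$ of DGP sequences *admissible for $\mathcal F$* if, under both:

- $(x_i,\gamma_i,\varepsilon_i)$ is Gaussian and independent and identically distributed (iid) across $i$, with $\varepsilon_i$ independent of $(x_i,\gamma_i)$;
- the factors are nonrandom with shape $\mathcal F$, Assumptions 1 and 2 hold w.p.a.1, and Assumption 3 holds;
- the vectors $\varepsilon_t$ are strictly stationary, with strong mixing coefficients $\alpha(h)\le2h^{-a}$;
- $B^{-1}\xi\to_DN(0,\sigma_*^2)$, with the same *oracle variance* $\sigma_*^2$.

In addition, the errors must be iid $N(0,1)$ under $P_0$. If $a>1$, the bound on $\alpha(h)$ implies the mixing condition of PSWY, uniformly in $N$ and $T$.

An estimator $\tilde\beta$ is *centred with variance $\sigma^2$* if
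$$P_1(\tilde\beta\ge\beta^0)\to1/2\quad\text{and}\quad\sqrt N\,T(\tilde\beta-\beta^0)\to_DN(0,\sigma^2)\text{ under }P_0.$$
It may use knowledge of $r$, $\nu$, $a$ and $\mathcal F$. Finally, let $\mathcal I(\mathcal G)=\mathbb E\|M_{\mathcal G}\mathbb W\|^2$, where $\mathbb W$ is standard Brownian motion.

**Theorem 3.2 (Impossibility).** *Let $\nu\ge1$ and $a>0$, let $\mathcal F$ be confounded, and suppose that $N/T^{\nu+2a}\to\infty$. There are an admissible pair for $\mathcal F$ and a finite-dimensional space $\mathcal G\supsetneq\mathcal F$ such that every centred estimator has*
$$\sigma^2\ge1/\mathcal I(\mathcal G)>1/\mathcal I(\mathcal F)=\sigma_*^2.$$
*In particular, no estimator satisfies (3.1) under both $P_0$ and $P_1$.*

Thus the restriction on $N$ can be dropped for all DGPs with a given shape if and only if that shape is not confounded. If it is confounded, the exponent $\nu+2a$ cannot be improved by any method, including analytical, jackknife and bootstrap corrections.

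## 4 Illustration — unknown deterministic terms

PSWY propose treating deterministic terms as additional unknown factors. The next result gives a price for doing so. Let $\mathcal P_r$ be the polynomials of degree less than $r$.

**Corollary 4.1 (Polynomial trends).** *Let $\nu\ge1$ and $a>0$.*

(a) *If $N/T^{\nu+2a}\to\infty$, there is an admissible pair for $\mathcal P_r$ such that every centred estimator has*
$$\frac{\sigma^2}{\sigma_*^2}\ge\frac{\mathcal I(\mathcal P_r)}{\mathcal I(\mathcal P_{2r})}=\frac{16r^2-1}{8r^2-2}>2.$$

(b) *If $\liminf N/T^{\nu+2a}>0$, then for every $c<14/9$ there is an admissible pair for $\mathcal P_2$ such that every centred estimator has $\sigma^2/\sigma_*^2\ge c$. Under $P_0$, the factors are exactly $T^{(\nu-1)/2}(1,t)$.*

By (a), $r$ unknown polynomial terms cost at least as much as $2r$ known ones. For an intercept alone, the variance is multiplied by at least $5/2$.

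Part (b) shows that condition (ii) of Theorem 3.1 cannot even be weakened to boundedness of the ratio. With $\nu=1$, the loss occurs in the textbook model with individual intercepts, individual linear trends and white noise errors. A researcher who specifies these terms can detrend and use least squares, which is exactly unbiased for every $N$. One who leaves them unspecified must accept either bias in nearby models or a larger variance.

## 5 Conclusion

With stationary, strictly exogenous errors, the reach of the blessing of trending factors depends on the shape of the trends. For shapes that are not confounded, the oracle limit is attainable for all relative rates of $N$ and $T$. For confounded shapes, the threshold is $N\asymp T^{\nu+2a}$.

The lower bound concerns the variance and not the rate, and it is proved for a unit root regressor. I do not claim that the constants in Corollary 4.1 are attained. The boundary case is settled only for $\mathcal P_2$, and small-sample behaviour is not studied.

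## References

Ahn, S. C., Y. H. Lee and P. Schmidt (2001). GMM estimation of linear panel data models with time-varying individual effects. *Journal of Econometrics* 101, 219–255.

Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics* 174, 1–14.

Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Descary, M.-H. and V. M. Panaretos (2019). Functional data analysis by matrix completion. *Annals of Statistics* 47, 1–38.

Gong, Z. and M. S. Kim (2026). Bootstrap inference for interactive fixed effects models under heteroskedasticity and serial dependence. arXiv:2612.35935.

Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects. arXiv:2110.05579.

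Kolmogorov, A. N. and Y. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5, 204–208.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory* 33, 158–195.

Peng, B., L. Su, J. Westerlund and Y. Yang (2021). Interactive effects panel data models with general factors and regressors. arXiv:2111.11506. Published in *Econometric Theory* (2025); numbering here follows the arXiv version.

Phillips, P. C. B. (2014). Optimal estimation of cointegrated systems with irrelevant instruments. *Journal of Econometrics* 178, 210–224.

Zhang, A. R., T. T. Cai and Y. Wu (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics* 50, 53–80.

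Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

# Appendix

## A.1 Notation

The following conventions apply to Lemmas A.1–A.3 and the proof of Theorem 3.1. I write $x\lesssim y$ if $x\le O_P(1)y$. No $O_P(1)$ or $o_P(1)$ bound depends on $\ell$.

The estimator is equivariant to rescaling the regressors, so take $D_T=I$. Normalize $\Gamma'\Gamma=NI$. Put $\lambda=T^\nu$ and write $F=Q\Lambda$ with $Q'Q=I$, so that $\|\Lambda^{-1}\|_2\le C\lambda^{-1/2}$. Let
$$\eta=\sqrt{T/N},\qquad\zeta=\sqrt{kT/(N\lambda)},\qquad L=(\ln m)^2.$$
Since $\lambda\ge T$, Assumption 4 gives
$$\frac{1+\eta}{\sqrt\lambda}\le\frac2{\sqrt m},\qquad\zeta\to0,\qquad L\sqrt{k/\lambda}\to0,\qquad\frac{L\zeta}{\sqrt\lambda}=o(N^{-1/2}). \tag{A.1}$$

Define
$$\Sigma=\frac{\mathbb E\,\varepsilon'M_\Gamma\varepsilon}N,\quad\Delta=\frac{\varepsilon'M_\Gamma\varepsilon}N-\Sigma,\quad\tilde F=F+\frac{\varepsilon'\Gamma}N,\quad E_j=\frac{X_j'M_\Gamma\varepsilon}{\sqrt{NT}},\quad\bar X_j=\frac{X_j'\Gamma}{N\sqrt T}.$$
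The matrix $\Sigma$ is symmetric Toeplitz with $|\Sigma_{ts}|\le C(1+|t-s|)^{-1-a}$, and $\|\bar X_j\|\le C$.

Let $\Pi$ be the Frobenius projection on $\mathcal T$, and write $A^\perp=A-\Pi A$. For given $N$ and $T$ there are at most two candidates for $\mathcal T$, so moment bounds may treat $\Pi$ as nonrandom.

For round $\ell$, let
$$F_\ell^*=W_\ell'\Gamma/N,\qquad R_\ell=N^{-1}W_\ell'W_\ell-\hat\Sigma_\ell-F_\ell^*F_\ell^{*\prime},$$
$$e_\ell=\sqrt T\|\hat\beta_\ell-\beta^0\|,\qquad w_\ell=\|M_{\hat F_\ell}\tilde F\|,\qquad\theta_\ell=\lambda^{-1/2}\|(R_\ell-\Delta)Z\|.$$
The total error is tracked by $\psi_0=4e_0+1+\eta$ and $\psi_{\ell+1}=4e_{\ell+1}+e_\ell+\theta_\ell$.

## A.2 Outline of the proofs

Lemma A.1 is the usual preliminary rate (see Moon and Weidner, 2015, and PSWY). Lemma A.2 collects bounds on the noise. Lemma A.3 shows that each round of Step 3 contracts the error, which yields Theorem 3.1. Lemma A.4 turns an identity like (1.2) into a variance bound by a two-point argument, which yields Theorem 3.2 and Corollary 4.1.

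## A.3 Auxiliary lemmas

**Lemma A.1.** *Under Assumptions 1–3,*
$$e_0+\|M_{\hat F_0}F\|\lesssim1+\eta,\qquad\|P_{\hat F_0}-P_F\|+\|P_{\hat\Gamma_0}-P_\Gamma\|\lesssim(1+\eta)/\sqrt\lambda.$$

Hence $\hat H/(NT)=B+o_P(1)$. Only the span of $\hat F_0$ affects the estimator, so I take $\hat F_0=P_{\hat F_0}Q$. Under Assumption 4,
$$\|Z\|_2\le1,\qquad\|Z-Q\|=o_P(1),\qquad\sqrt k\|\hat F_0-Q\|\lesssim\sqrt{k/\lambda}+\zeta\to0. \tag{A.2}$$

**Lemma A.2.** *Under Assumptions 1–4:*

(a) *$\|\tilde F-F\|\lesssim\eta$, $\;\|E_j\|\lesssim\sqrt T$, $\;\|E_jQ\|\lesssim1$ and $\|E_j(Z-Q)\|=o_P(1)$.*

(b) *$\|\Delta Z\|\lesssim\sqrt{kT/N}$ and $\|\bar X_j'\Delta Z\|+\|Z'\Delta Z\|\lesssim\sqrt{k/N}$.*

(c) *If $N>T^{3/4}$, then*
$$\|(\Pi\Delta)Z\|\lesssim\sqrt{k\ln T/N},\qquad\|\Pi(M_F\Delta^\perp M_F)\|\lesssim\sqrt{\ln T/N},\qquad\|\Delta^\perp\|_2\lesssim T^{1/4}.$$

(d) *For large $T$ and $b=\lfloor T/(16r)\rfloor$, $\|M_ASM_A\|^2\ge\|S\|^2/2$ for all $S\in\mathcal T_b$ and all $T\times r$ matrices $A$.*

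**Lemma A.3.** *Under the conditions of Theorem 3.1, the following holds w.p.a.1 for every $\ell$ such that $\max_{j\le\ell}\psi_j\le(1+\eta)\ln m$. Round $\ell$ is well defined, and*

(a) *$\theta_\ell=o_P(1)(N^{-1/2}+\psi_\ell)$;*

(b) *$\hat F_{\ell+1}$ has rank $r$, and $w_{\ell+1}\lesssim\zeta+\psi_{\ell+1}$;*

(c) *$\sqrt{NT}(\hat\beta_{\ell+1}-\beta^0)=B^{-1}\xi+o_P(1)(1+\sqrt N\psi_\ell)$.*

**Lemma A.4.** *Let $F$ and $G$ be nonrandom $T\times r$ matrices, where $F$ has shape $\mathcal F$ and $\lambda_{min}(F'F)\ge T^\nu/C$. Fix $\vartheta>0$, $\epsilon\ge0$ and a finite-dimensional $\mathcal G\subset L^2[0,1]$. Suppose that*

(i) *$S=\vartheta N^{-1/2}(FG'+GF')$ is Toeplitz, with $|S_{ts}|\le T^{-1-a}$;*

(ii) *$\|G\|^4=o(m)$, and the Moore–Penrose inverse $(M_FG)^+$, viewed as a map from $L^2$ to $\mathbb R^r$, converges to a limit of spectral norm at most $\epsilon$;*

(iii) *$\|M_{(F,G)}P_{\mathcal G}\|_2\to0$, with $M_{(F,G)}=I-P_{(F,G)}$ acting on $L^2$.*

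*Then there is an admissible pair for $\mathcal F$, with factors $F$ under $P_0$, such that $\mathcal I(\mathcal F)-\epsilon^2\le1/\sigma_*^2\le\mathcal I(\mathcal F)$ and every centred estimator has $\sigma^2\ge1/\mathcal I(\mathcal G)$.*

## A.4 Proofs of auxiliary lemmas

Assumption 3 (a) bounds the spectral norm of the covariance matrix of $\operatorname{vec}\varepsilon$. Assumption 3 (b) with $A_1=M_\Gamma$ gives $\mathbb E\langle A,\Delta\rangle^2\le C\|A\|^2/N$. Hence, for any nonrandom linear map $\mathcal L$ with Hilbert–Schmidt norm $\|\mathcal L\|$,
$$\mathbb E\|\mathcal L\varepsilon\|^2\le C\|\mathcal L\|^2,\qquad\mathbb E\|\mathcal L\Delta\|^2\le C\|\mathcal L\|^2/N. \tag{A.3}$$
The map $A\mapsto A_1AA_2$ has Hilbert–Schmidt norm $\|A_1\|\|A_2\|$.

**Proof of Lemma A.1.** Put $\delta=\beta^0-\hat\beta_0$, $\;O=\Gamma F'-\hat\Gamma_0\hat F_0'$ and $U=\delta\cdot X+O$. Since $M_\Gamma OM_{\hat F_0}=0$, Assumption 2 gives $\sqrt{NT}\|\delta\|\le C\|U\|$. By Assumption 1 (a), also $\|O\|\le C\|U\|$.

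Least squares implies $\|U+\varepsilon\|\le\|\varepsilon\|$. As $O$ has rank at most $2r$,
$$\|U\|^2\le2|\langle\delta\cdot X,\varepsilon\rangle|+2\sqrt{2r}\|O\|\|\varepsilon\|_2\lesssim\|U\|(\sqrt N+\sqrt T).$$
Thus $\sqrt{NT}\|\delta\|+\|O\|\lesssim\sqrt N(1+\eta)$. The remaining claims follow from $\|OM_{\hat F_0}\|=\sqrt N\|M_{\hat F_0}F\|$ and $\|M_{\hat\Gamma_0}O\|\ge\sqrt\lambda\|M_{\hat\Gamma_0}\Gamma\|/C$. ∎

**Proof of Lemma A.2.** The first three bounds in (a) follow from (A.3). By (A.2) and (A.3),
$$\|E_j(Z-Q)\|\le\|E_j(I-K)Q\|+\|E_jK\|\|\hat F_0-Q\|=o_P(1).$$

For (b), use $Z=KZ$, (A.2) and (A.3), together with
$$\|Z'\Delta Z\|\le\|Q'K\Delta K\|+\|\hat F_0-Q\|\|K\Delta K\|.$$

For (c), let $S_h$ be the symmetric Toeplitz matrix of unit norm supported on lag $h$. These matrices form an orthonormal basis of $\mathcal T_{T-1}$, and $\|S_h\|_2^2\le2/(T-h)$. If $P$ is a projection of rank $p$, the maps $A\mapsto(\Pi A)P$ and $A\mapsto\Pi(PA)$ therefore have squared Hilbert–Schmidt norms at most
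$$\sum_h\|S_hP\|^2\le2p(1+\ln T).$$
Taking $P=K$ gives the first bound. Since $\Pi\Delta^\perp=0$,
$$\|\Pi(M_F\Delta^\perp M_F)\|\le2\|\Pi(P_F\Delta)\|+\|P_F\Delta P_F\|+3\|(\Pi\Delta)P_F\|,$$
which gives the second. The third follows from $\|\Delta\|_2\lesssim1+\eta^2$, $\;\|\Pi\Delta\|\lesssim\eta$ and $\eta^2<T^{1/4}$.

For (d), let $S$ have entries $s_{t-t'}$. Then
$$\|S\|_2^2\le\Big(\sum_{|h|\le b}|s_h|\Big)^2\le\frac{2b+1}{T-b}\|S\|^2.$$
Moreover, $\|S\|^2-\|M_ASM_A\|^2\le2r\|S\|_2^2$, and $\limsup2r(2b+1)/(T-b)\le4/15$. ∎

**Proof of Lemma A.3.** The proof is by induction on $\ell$. Lemmas A.1 and A.2 (a) give $w_0\lesssim\psi_0$. Suppose that $\hat F_\ell$ has rank $r$ and that $w_\ell\lesssim\zeta+\psi_\ell$. Drop the index $\ell$, and put $\delta=\beta^0-\hat\beta_\ell$. Then
$$W=\Gamma F^{*\prime}+M_\Gamma(\varepsilon+\delta\cdot X),\qquad N^{-1}W'W=F^*F^{*\prime}+\Sigma+\Delta+\Xi, \tag{A.4}$$
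where $\|F^*-\tilde F\|\lesssim e$ and, by Lemma A.2 (a), $\|\Xi\|\lesssim e\eta+e^2$. By (A.1) and the assumed bound on $\psi$,
$$L(1+\eta+\psi)/\sqrt\lambda\to0. \tag{A.5}$$
In particular, $\|\Xi\|/\sqrt\lambda=o_P(1)\psi$.

*Part (a).* Note that $R-\Delta=\Xi+\Sigma-\hat\Sigma$. If $N\le T^{3/4}$, then $\hat\Sigma=0$ and $\|\Sigma Z\|/\sqrt\lambda\le CT^{-1/2}=o(N^{-1/2})$, so (a) holds.

Let $N>T^{3/4}$, so that $\ln T\le\frac43\ln m$. Write $M=M_{\hat F_\ell}$. Then
$$\|M-M_F\|\lesssim(w+\eta)/\sqrt\lambda\lesssim m^{-1/2}\ln m.$$
Let $\bar\chi$ be the minimum of $\|MSM\|$ over $S\in\mathcal T$ with $\|S\|=1$, and let $\tau=\|\Sigma^\perp\|_2$. There are two cases.

- If $\mathcal T=\mathcal T_{T-1}$, then $\tau=0$ and $\bar\chi\ge\chi(\hat F_0)-2\|M-M_{\hat F_0}\|_2\ge1/(2\ln m)$.
- If $\mathcal T=\mathcal T_b$, then $\tau\le CT^{-a}$, and $\bar\chi^2\ge1/2$ by Lemma A.2 (d).

Under (i), the first case occurs w.p.a.1, because $\chi(\hat F_0)=\chi(F)+o_P(1)$. Under (ii), $T^{-a}/\sqrt\lambda=o(N^{-1/2})$. Either way, $\tau/\sqrt\lambda=o_P(N^{-1/2})$.

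Put $V=\hat\Sigma-\Pi(\Sigma+\Delta)\in\mathcal T$. The normal equations for $\hat\Sigma$ and (A.4) give
$$\|MVM\|^2=\langle V,M(F^*F^{*\prime}+\Xi+\Sigma^\perp+\Delta^\perp)M\rangle,$$
and therefore
$$\bar\chi^2\|V\|\le\|MF^*\|^2+\|\Xi\|+\|\Pi(M\Sigma^\perp M)\|+\|\Pi(M\Delta^\perp M)\|.$$
The first term on the right is $\lesssim(w+e)^2$. The third is at most $\|M\Sigma^\perp M-\Sigma^\perp\|\le2\sqrt r\,\tau$. By Lemma A.2 (c), the fourth is at most
$$\|\Pi(M_F\Delta^\perp M_F)\|+2\|M-M_F\|\|\Delta^\perp\|_2\lesssim\sqrt{\ln T/N}+(w+\eta)T^{-1/4}.$$
Inserting $w\lesssim\zeta+\psi$ and $\zeta\le1$ yields
$$\|V\|\lesssim\tau+L\big\{\zeta+\psi(1+\eta+\psi)+\eta T^{-1/4}+\sqrt{\ln T/N}\big\}.$$
By (A.1), (A.5) and $\eta/\sqrt\lambda\le N^{-1/2}$, it follows that $\|V\|/\sqrt\lambda=o_P(1)(N^{-1/2}+\psi)$.

Finally, $\Sigma-\hat\Sigma=\Sigma^\perp-\Pi\Delta-V$, and $\|(\Pi\Delta)Z\|/\sqrt\lambda=o_P(N^{-1/2})$ by Lemma A.2 (c) and (A.1). This proves (a).

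*Part (b).* By (A.5), $\|F^*\Lambda^{-1}-Q\|=o_P(1)$. Hence $F^{*\prime}Z=\Lambda'(I+o_P(1))$, and $\|(F^{*\prime}Z)^{-1}\|_2\le2\|\Lambda^{-1}\|_2$ w.p.a.1. Since $\hat F_{\ell+1}=F^*F^{*\prime}Z+RZ$, it has the same span as $F^*+\Upsilon$, where $\Upsilon=RZ(F^{*\prime}Z)^{-1}$. Lemma A.2 (b) gives
$$\|\Upsilon\|\lesssim\zeta+\theta,\qquad\|\bar X_j'\Upsilon\|+\|Z'\Upsilon\|\lesssim\sqrt{k/(N\lambda)}+\theta. \tag{A.6}$$
Thus $Q_+=(F^*+\Upsilon)\Lambda^{-1}$ satisfies $\|Q_+-Q\|=o_P(1)$ and has rank $r$. Moreover,
$$w_{\ell+1}\le\|F^*-\tilde F\|+\|\Upsilon\|\lesssim\zeta+e+\theta\le\zeta+\psi_{\ell+1}.$$
The implied factor here does not involve the one in the induction hypothesis, so it does not grow with $\ell$.

*Part (c).* We have $J=I-Z(Q_+'Z)^{-1}Q_+'$, so $\|J-M_F\|=o_P(1)$ and $(F^*+\Upsilon)'J=0$. By (A.4),
$$\frac{\langle X_j,WJ\rangle}{\sqrt{NT}}=-\sqrt N\operatorname{tr}(\Upsilon'J\bar X_j)+\operatorname{tr}(E_jJ)+\frac{\langle X_j,M_\Gamma(\delta\cdot X)J\rangle}{\sqrt{NT}}.$$
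By (A.6) and (a), the first term is $o_P(1)(1+\sqrt N\psi)$. By Lemma A.2 (a), the second is
$$\operatorname{tr}E_j-\operatorname{tr}\{E_jZ(Q_+'Z)^{-1}Q_+'\}=\operatorname{tr}(E_jM_F)+o_P(1)=\xi_j+o_P(1).$$
The third is the $j$-th entry of $(B+o_P(1))\sqrt{NT}\delta$. Substituting into the update, with $\hat H/(NT)=B+o_P(1)$ and $\sqrt{NT}\|\delta\|\le\sqrt N\psi$, gives (c). ∎

**Proof of Lemma A.4.** Let $\tilde x_i=x_i/T$, $\;\Psi=-(M_FG)^+$ and $D=\vartheta N^{-1/2}G$. Under both DGPs, let $\gamma_i=\Psi\tilde x_i+z_i$, where $z_i\sim N(0,I_r)$ is independent of $x_i$. The rest of the specification is as follows.

| DGP | Slope | Factors | Covariance of $\varepsilon_i$ |
|---|---|---|---|
| $P_0$ | $0$ | $F$ | $I$ |
| $P_1$ | $\vartheta/(\sqrt N\,T)$ | $F+D$ | $I-S$ |

*Admissibility.* Extend the autocovariances in $I-S$ by zero from lag $T$ onwards. By (i), their Fourier series lies within $2T^{-a}$ of one. For large $T$ they therefore define a stationary Gaussian process that satisfies Assumption 3.

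For Gaussian processes, $\alpha(h)$ is at most the maximal correlation between linear functions of observations separated by $h$ periods (Kolmogorov and Rozanov, 1960). Here that correlation is zero for $h\ge T$. Otherwise it is at most $T^{-a}/(1-2T^{-a})\le2h^{-a}$.

Let $\mathcal R_T=\mathbb E\tilde x_i\tilde x_i'$. It converges in Hilbert–Schmidt norm to the positive definite operator with kernel $\min\{u,v\}$, and the traces converge as well. The sample second moments of $(\tilde x_i,\gamma_i)$ differ from their means by $O_P(N^{-1/2})$, both in Frobenius norm and in trace.

Since $\mathbb E\gamma_i\gamma_i'\succeq I$ and $\|D\|\to0$, Assumption 1 holds w.p.a.1, and $F+D$ has shape $\mathcal F$. Also, $X-M_\Gamma XM_A$ has rank at most $2r$. Hence $B(A)$ is at least the $(2r+1)$-th eigenvalue of $N^{-1}\sum_i\tilde x_i\tilde x_i'$, which has a positive limit. This gives Assumption 2.

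Under both DGPs,
$$B=\operatorname{tr}(M_F\mathcal R_T)-\|(I+\Psi\mathcal R_T\Psi')^{-1/2}\Psi\mathcal R_TM_F\|^2+o_P(1).$$
By (ii) and $\|\mathcal R_T\|\le1$, this converges to a number in $[\mathcal I(\mathcal F)-\epsilon^2,\mathcal I(\mathcal F)]$. Given $(X,\Gamma)$, the score $\xi$ is centred normal with variance $B(1+O(T^{-a}))$. Hence $1/\sigma_*^2$ is the limit of $B$.

*The bound.* Let $V=I+FF'$. Given $X$, the rows of $Y$ are independent and Gaussian. Their covariance matrix is $V$ under $P_0$, and
$$(F+D)(F+D)'+I-S=V+DD'$$
under $P_1$. Dropping $DD'$ changes the joint law by a Kullback–Leibler divergence of at most $N\|D\|^4/4\to0$, and hence by $o(1)$ in total variation.

The conditional means differ by $\vartheta N^{-1/2}(I+G\Psi)\tilde x_i$. Note that
$$M_F(I+G\Psi)=M_{(F,G)},\qquad V^{-1}\preceq M_F+CT^{-\nu}I.$$
By (ii) and (iii), the Mahalanobis distance $d$ between the two joint laws with covariance $V$ satisfies
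$$d^2\le\frac{\vartheta^2}N\sum_i\|M_{(F,G)}\tilde x_i\|^2+o_P(1)\le\vartheta^2\mathcal I(\mathcal G)+o_P(1).$$

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, an event with conditional probability $p$ under $P_0$ has conditional probability at most $\Phi(\Phi^{-1}(p)+d)+o(1)$ under $P_1$. This bound is concave in $p$ and increasing in $d$, so it can be averaged over $X$ by Jensen's inequality. Applied to the event $\{\sqrt N\,T\tilde\beta\ge\vartheta\}$, it gives in the limit
$$\tfrac12\le\Phi\big(-\vartheta/\sigma+\vartheta\sqrt{\mathcal I(\mathcal G)}\big),$$
that is, $\sigma^2\ge1/\mathcal I(\mathcal G)$. ∎

## A.5 Proofs of main results

Write $p\odot q$ for the kernel $p(u)q(v)+q(u)p(v)$, which is zero only if $p=0$ or $q=0$. A dot denotes a derivative.

**Proof of Lemma 3.1.** *Part (a).* Let $M_{\mathcal F}SM_{\mathcal F}=0$, and put $P=P_{\mathcal F}$. Then $S=PS+SP-PSP$, so the range $\mathcal V$ of $S$ is finite-dimensional.

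The next step is the classical argument for Levi-Civita's functional equation. By density, every element of $\mathcal V$ equals $S\phi$ for some smooth $\phi$ with compact support in $(0,1)$. The derivative of $S\phi$ is $S\dot\phi$. Hence $\mathcal V$ is closed under differentiation, and so consists of exponential polynomials.

Let $\mathcal F_0=\mathcal F\cap\mathcal V$. Both $P_{\mathcal V}\mathcal F^\perp$ and $P_{\mathcal V}\mathcal F_0^\perp$ equal the orthogonal complement of $\mathcal F_0$ in $\mathcal V$. Since $S=P_{\mathcal V}SP_{\mathcal V}$, it follows that $M_{\mathcal F_0}SM_{\mathcal F_0}=0$. Any space containing a confounded space is confounded, and $\{0\}$ is not. This proves (a).

The argument also shows that $s$ is bounded. Moreover, for an orthonormal basis $f_1,\ldots,f_r$ of $\mathcal F$,
$$s(|u-v|)=\sum_jf_j\odot g_j,\qquad g_j=(I-P/2)Sf_j. \tag{A.7}$$

*Part (b).* For sufficiency, use the kernels $\cosh c(u-v)$ and $\cos c(u-v)$.

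If $r=1$, the kernel is $f\odot g$, where $f$ and $g$ are nonzero elements of $\mathcal V$. Applying $\partial_u+\partial_v$ gives $\dot f\odot g+f\odot\dot g=0$, and hence $M_{\mathcal F}\dot f\odot M_{\mathcal F}g=0$. If $M_{\mathcal F}\dot f=0$, then $f$ is an exponential. Otherwise $g$ is a multiple of $f$, so $f\odot\dot f=0$ and $f$ is constant.

*Part (c).* Suppose that, along a subsequence, $S_T\in\mathcal T_{T-1}$ satisfies $\|S_T\|=1$ and $\|M_FS_TM_F\|\to0$. View $S_T$ as an operator on $L^2$, and pass to a weak Hilbert–Schmidt limit $S$.

Let $\phi$ be smooth with compact support in $(0,1)$. On vectors that vanish at both ends, a Toeplitz matrix commutes with differencing. Since $\|S_T\|_2\le1$, the step functions $S_T\phi$ have bounded norm and bounded total variation. By Helly's theorem they are relatively compact in $L^2$, so $S_T\phi\to S\phi$ in norm. By density, this holds for every $\phi\in L^2$.

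Hence $S_TP_F\to SP$ in Hilbert–Schmidt norm, and
$$S_T=P_FS_T+S_TP_F-P_FS_TP_F+M_FS_TM_F$$
converges to $S$ in that norm. Thus $\|S\|=1$ and $M_{\mathcal F}SM_{\mathcal F}=0$. The kernel of $S_T$ is symmetric and invariant under the shift $(1/T,1/T)$, so the kernel of $S$ is a function of $|u-v|$. Therefore $\mathcal F$ is confounded. ∎

**Proof of Theorem 3.1.** By (A.3), $\xi=O_P(1)$. Since $e_\ell\le\psi_\ell/4$, Lemma A.3 (a) and (c) give, w.p.a.1,
$$\psi_{\ell+1}\le\big(\tfrac14+o_P(1)\big)\psi_\ell+O_P(N^{-1/2})\le\tfrac13\psi_\ell+O_P(N^{-1/2}).$$
By Lemma A.1, $\psi_0\lesssim1+\eta$. By induction, w.p.a.1 the hypothesis of Lemma A.3 holds in every round, and
$$\psi_\ell\lesssim3^{-\ell}(1+\eta)+N^{-1/2}.$$
Since $3^{-(n-1)}\le1/(NT)$, we have $\psi_{n-1}\lesssim N^{-1/2}$. Lemma A.3 (c) with $\ell=n-1$ is then (3.1). ∎

**Proof of Theorem 3.2.** Let $\rho=N/T^{\nu+2a}$ and $\omega=\min\{\rho^{1/4},\ln m\}$, so that $\omega\to\infty$.

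Consider any vectors of functions $f$ and $g$ such that the $f_j$ are linearly independent and $\sum_jf_j\odot g_j$ is a bounded function of $|u-v|$. Let $\bar F$ and $\bar G$ be their projections on the step functions, and set
$$F=T^{\nu/2}\bar F,\qquad G=\omega\bar G,\qquad\vartheta=1.$$
The matrix $\bar F\bar G'+\bar G\bar F'$ consists of cell averages of the kernel, divided by $T$. It is therefore Toeplitz, and $|S_{ts}|\le C\omega\rho^{-1/2}T^{-1-a}$. Condition (i) of Lemma A.4 thus holds eventually.

Projection on the step functions converges to the identity on $\operatorname{span}(f,g)$, and is eventually injective there. Hence $M_F\bar G$ converges and eventually has the rank of its limit, so $\|(M_FG)^+\|_2=O(1/\omega)$. All conditions of Lemma A.4 therefore hold, with $\epsilon=0$, shape $\operatorname{span}f$ and $\mathcal G=\operatorname{span}(f,g)$.

Now take $f$ and $g$ from (A.7). If some $g_j$ lies outside $\mathcal F$, then $\mathcal G\supsetneq\mathcal F$, as required.

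Otherwise, $s(|u-v|)=f(u)'Af(v)$ for a nonzero symmetric matrix $A$. For $0<c\le1$, put
$$f_c=e^{cu}f,\qquad g_c=e^{-cu}Af. \tag{A.8}$$
The corresponding kernel is $2s(|u-v|)\cosh c(u-v)$. The construction therefore applies with $\mathcal F_c=\operatorname{span}f_c$ and $\mathcal G_c=\operatorname{span}(f_c,g_c)$.

Let $p$ be a nonzero entry of $Af$. The functions $e^{-2cu}p$ are linearly independent for distinct $c$, so $e^{-cu}p\in\mathcal F_c$ for at most $r$ values of $c$. The map $c\mapsto M_{\mathcal F_c}(e^{-cu}p)$ is real analytic around zero. It therefore equals $c^q\phi+O(c^{q+1})$ for some integer $q$ and some $\phi\ne0$.

As $c\to0$, $\mathcal F_c$ tends to $\mathcal F$, and the distance from $\phi$ to $\mathcal G_c$ tends to zero. Also $\phi\perp\mathcal F$. If $c\to0$ slowly enough with the sample size, the conditions of Lemma A.4 thus hold with $\epsilon=0$, shape $\mathcal F$ and $\mathcal G=\mathcal F+\operatorname{span}\phi$.

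In both cases $\mathcal I(\mathcal G)<\mathcal I(\mathcal F)$, because the covariance operator of $\mathbb W$ is positive definite. An estimator satisfying (3.1) under both DGPs would be centred with variance $\sigma_*^2$, which is impossible. ∎

**Proof of Corollary 4.1.** Let $p_j$ be the orthonormal Legendre polynomial of degree $j\ge1$ on $[0,1]$. Then
$$\mathbb E\langle\mathbb W,p_j\rangle^2=\int_0^1\Big(\int_u^1p_j\Big)^2du=\frac1{2(2j-1)(2j+3)}.$$
Summing over $j\ge r$ gives $\mathcal I(\mathcal P_r)=r/(8r^2-2)$.

For (a), let $f=(1,u,\ldots,u^{r-1})'$ and write $(u-v)^{r-1}=f(u)'Af(v)$, where $A$ is invertible. Define $f_c$ and $g_c$ by (A.8). Then $f_c(u)'g_c(v)=(u-v)^{r-1}e^{c(u-v)}$, whose symmetrization is a bounded function of $|u-v|$.

The space $\mathcal G_c$ consists of the solutions of $(d^2/du^2-c^2)^ry=0$. It tends to $\mathcal P_{2r}$ as $c\to0$, because solutions with given initial values depend continuously on $c$. The proof of Theorem 3.2 therefore applies with $\mathcal G=\mathcal P_{2r}$.

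For (b), let $F$ and $G$ have rows $T^{(\nu-1)/2}(1,t)$ and $\omega T^{-5/2}(t^2,-t)$, with $\omega$ fixed. By (1.2),
$$0\le S_{ts}=\vartheta\omega N^{-1/2}T^{\nu/2-3}(t-s)^2\le\vartheta\omega\rho^{-1/2}T^{-1-a}.$$
The matrix $M_FG$ has rank one and converges to $\omega(M_{\mathcal P_2}u^2,0)$. Given $\epsilon>0$, choose $\omega$ large enough for condition (ii) of Lemma A.4, and then $\vartheta$ small enough for (i). Condition (iii) holds with $\mathcal G=\mathcal P_3$. Hence
$$\frac{\sigma^2}{\sigma_*^2}\ge\frac{1/15-\epsilon^2}{3/70},$$
which tends to $14/9$ as $\epsilon\to0$. ∎
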